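# Inequalities on o(n) Rows Leave an Asymptotic Gap of Two for the Metric Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balanced Minimum Evolution Problem (BMEP) asks for an unrooted binary tree on $n$ taxa of minimum balanced length. Catanzaro, Labbé, Pesenti and Salazar-González modeled it with indicator variables for the entries of the path-length matrix, and strengthened the model by valid inequalities, most of which involve few rows of that matrix. In this article we determine how far this method can be taken. We consider the relaxation given by all valid inequalities on at most $r$ rows, all valid inequalities that are linear in the path lengths, all valid inequalities that are invariant under relabeling the taxa, and all cut inequalities. We prove that its worst-case integrality gap on metric instances is $2-\Theta(r/n)$ whenever $\log n\le r\le n$. For $r=o(n)$ the gap tends to two, the factor already guaranteed by a minimum spanning tree, and it tends to infinity if the cut inequalities are left out.

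**Keywords:** balanced minimum evolution, integrality gap, valid inequalities, Kraft equality, path-length matrices, network design.

## 1 Introduction

Distance methods in phylogenetics reconstruct the history of a set $\Gamma$ of $n$ *taxa* from a matrix $\mathbf D=(d_{ij})$ of dissimilarities. The history is represented by a *phylogeny*, i.e., a tree with leaf set $\Gamma$ whose internal vertices have degree three. If $\tau_{ij}$ is the number of edges between taxa $i$ and $j$, the criterion of Pauplin (2000) leads to the following problem.

**Problem** (BMEP). *Find a phylogeny $T$ that minimizes $\mathcal L(T)=\sum_{i<j}d_{ij}2^{1-\tau_{ij}}$.*

Catanzaro et al. (2012) introduced an integer program for the BMEP, called PL4, with a variable $x^k_{ij}$ for each event $\tau_{ij}=k$. They derived inequalities on one row of the matrix $(\tau_{ij})$ from Huffman coding, and continued with the 2-Tree, 3-Tree and 4-Tree inequalities, which involve two, three and four rows. Their root gaps averaged about 2.5%. Later work added the cut inequalities (Forcey et al., 2017) and further inequalities linear in the path lengths. The branch-and-cut algorithm of Catanzaro et al. (2025), built on the same indicator variables, remains the computational reference (see Chindelevitch et al., 2026).

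Much less is known about the worst case. Fiorini and Joret (2012) showed that general instances are $\mathcal{NP}$-hard to approximate within $c^n$ for some $c>1$. For metric instances they showed that the optimum lies between one half of the weight of a minimum spanning tree and its full weight. We are not aware of any result that says whether the known inequalities, or their extensions to more rows, improve on this factor of two.

In this article we answer the question for all such extensions at once. We impose every valid inequality on at most $r$ rows, together with three global families: the inequalities linear in the path lengths, those invariant under relabeling, and the cut inequalities. On metric instances the resulting gap is at least $2-O((r+\log n)/n)$ and at most $2-r/(97n)$. Within this scheme, a constant fraction of the rows is therefore both necessary and sufficient to obtain a constant smaller than two.

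The closest result in spirit that we know is that of Arora et al. (2006), who proved gaps close to two for vertex cover relaxations made of arbitrary inequalities with small support. Worst-case comparisons of families of inequalities go back to Goemans (1995), and closures under sparse inequalities were studied by Dey et al. (2015). As is usual in this area, we certify feasibility by a probability distribution for each set of rows. The difficulty here is that a single row records the distances to all other taxa, and all of these must be reproduced exactly.

## 2 Notations and Properties of the Balanced Weights

We call $\mathbf D$ *metric* if it is symmetric, nonnegative, and satisfies the triangle inequality. We denote by $\mathcal L^*$ the optimum of the BMEP. Logarithms are in base two, and a phylogeny on two taxa is a single edge.

Let $x=(x^k_{ij})$ be indexed by the unordered pairs of taxa and by $k\in\{2,\dots,n-1\}$. For disjoint $A,B\subseteq\Gamma$ and for $S\subseteq\Gamma$, we set
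$$\tau_{ij}=\sum_k kx^k_{ij},\qquad P_{ij}=\sum_k2^{1-k}x^k_{ij},\qquad P(A,B)=\sum_{i\in A,\,j\in B}P_{ij},\qquad f(S)=P(S,\Gamma\setminus S),$$
and $\mathcal L(x)=\sum_{i<j}d_{ij}P_{ij}$. We identify a phylogeny with its indicator vector.

Deleting an edge of a phylogeny leaves two trees, rooted at the endpoints of the edge. Their leaf sets are called *clades*, and a clade of size two is a *cherry*. For a taxon $i$ at depth $h$ in a clade $A$, put $\alpha_A(i)=2^{-h}$. By the Kraft equality, $\alpha_A$ is a probability distribution. If $A$ and $B$ are disjoint clades whose roots are $\ell$ edges apart, then
$$P(A,B)=2^{1-\ell},\qquad P_{ij}=\alpha_A(i)\alpha_B(j)P(A,B)\quad(i\in A,\ j\in B).\tag{1}$$
In particular, $f(A)=1$ for every clade $A$.

The next statement follows from Theorem 2 of Chindelevitch et al. (2026). We include a short proof.

**Proposition 1.** *Let $S$ be a nonempty proper subset of $\Gamma$ that is not a clade of a phylogeny $T$. Then $f(S)\ge3/2$. If $f(S)<2$, then $S$ or its complement is a union of two disjoint clades.*

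*Proof.* Color the taxa by membership in $S$, and repeatedly replace a monochromatic cherry by a leaf of its color. This preserves $f(S)$. As $S$ is not a clade, we end with at least four leaves and $c\ge2$ cherries, all bichromatic.

The bichromatic pairs meeting a given cherry have total weight $1$. Those joining two cherries $X,Y$ have weight $P(X,Y)/2$. Hence
$$f(S)=c-\tfrac12\sum_{\{X,Y\}}P(X,Y)+f_0,$$
where $f_0$ is the weight of the bichromatic pairs that avoid all cherries. Since $\sum_YP(X,Y)\le1$ for each $X$, we get $f(S)\ge3c/4\ge 3/2$.

If $f(S)<2$, then $c=2$ and the internal vertices form a path. If both colors occurred outside the two cherries, we would have $f_0\ge1/4$ and $P(X,Y)\le1/4$, so $f(S)>2$. Thus one color occurs on exactly two leaves, and these correspond to two clades of $T$. □

The first part of the following proposition is a known consequence of the insertion formula for the balanced length (see Pardi, 2009).

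**Proposition 2.** *Let $\mathbf D$ be metric.*

*(a) Deleting a leaf and suppressing its neighbor does not increase the length of a phylogeny.*

*(b) If the taxon sets of $T_1$ and $T_2$ intersect, some phylogeny on their union has length at most $\mathcal L(T_1)+\mathcal L(T_2)$.*

*Proof.* Let $i$ be a leaf of $T$, let $A,B$ be the other two clades at its neighbor, and put
$$\xi=\tfrac12\sum_{a\in A,\,b\in B}\alpha_A(a)\alpha_B(b)(d_{ai}+d_{ib}-d_{ab})\ge0.$$
Writing $T|_S$ for the phylogeny induced on $S$, equation (1) gives
$$\mathcal L(T)=\mathcal L(T|_{A\cup B})+\xi=\mathcal L(T|_{A\cup\{i\}})+\mathcal L(T|_{B\cup\{i\}})-\xi .$$
The first equality proves (a). For (b) we may assume that neither taxon set contains the other and, by (a), that they share exactly one taxon $i$. Attach $i$ and its two complementary clades to a new vertex, and apply the second equality. □

## 3 A Hierarchy of Relaxations for the BMEP

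A linear inequality in $x$ is *valid* if every phylogeny satisfies it. An equality counts as two inequalities.

**Definition 1.** A valid inequality is

- an *$r$-row inequality* if there is a set $R$ of at most $r$ taxa such that $\{i,j\}$ meets $R$ whenever $x^k_{ij}$ has a nonzero coefficient;
- a *distance inequality* if it is linear in the quantities $\tau_{ij}$;
- a *symmetric inequality* if the coefficient of $x^k_{ij}$ depends only on $k$.

Let $Q^\circ(n,r)$ be the set of points satisfying all inequalities of these three kinds. Let $Q(n,r)$ be its subset that also satisfies the *cut inequalities* $f(S)\ge1$, $\emptyset\ne S\subsetneq\Gamma$.

Every strengthening inequality of Catanzaro et al. (2012) is covered already for $r=4$. Their cycle inequalities are distance inequalities. Their Proposition 6 and their *third equality* $\sum_{i<j}\sum_kk2^{1-k}x^k_{ij}=2n-3$ are symmetric. All the others involve at most four rows. Likewise, the weak four-point, 2-$K$-split and circular-order inequalities of Catanzaro et al. (2025) are distance inequalities, and their generalized Kraft inequalities are the cut inequalities.

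The *gap* of a relaxation $Q$ is the least $G\le\infty$ such that $\mathcal L^*\le G\,\mathcal L(x)$ for every metric $\mathbf D$ and every $x\in Q$. Allowing zero distances does not affect it: by the Kraft equalities, adding $\delta$ to all distances adds $\delta n/2$ to both $\mathcal L^*$ and $\mathcal L(x)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge4$ and $1\le r\le n$,*
$$2-C\,\frac{r+\log n}{n}\ \le\ \operatorname{gap}Q(n,r)\ \le\ 2-\frac{r}{97\,n}.$$

**Theorem 2.** *If $1\le r=o(n)$, then $\operatorname{gap}Q^\circ(n,r)\to\infty$ as $n\to\infty$.*

PL4 also has variables for the internal vertices. We show in Section 4.4 that both theorems remain true when its whole linear relaxation is imposed as well.

## 4 Bounding the Gap from Below

Our instances have $g$ clusters of taxa, placed at the vertices of a cycle with unit edges. Every phylogeny has length at least $g-O(1)$. We construct a fractional solution of length about $g/2$ by keeping the taxa of any small set away from the boundaries between clusters.

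### 4.1 Instances on a Cycle

Fiorini and Joret (2012, Conjecture 4.3) proposed the cycle metric as a bad instance for the traveling salesman bound, predicting $\mathcal L^*=(1-o(1))g$ in our normalization. As a tool we need this estimate with an additive constant.

**Proposition 3.** *Let $g\ge8$ be even. Place at least one taxon at each vertex of a cycle with $g$ unit edges, and let $\mathbf D$ be the shortest path metric. Then $\mathcal L^*\ge g-17$.*

*Proof.* By Proposition 2(a) we may assume one taxon per vertex. There are $g/2$ bipartitions of the cycle into two *halves* of $g/2$ consecutive vertices, and $d_{ij}$ is the number of them that separate $i$ from $j$. Thus the length of a phylogeny $T$ is the sum of their cut values. It suffices to bound by $17$ the sum of the positive *deficits* $2-f(H)$.

These bipartitions cross pairwise. So at most one consists of clades, and its deficit is $1$. By Proposition 1, every other bipartition with a positive deficit has a half $H=A\cup B$, where $A,B$ are disjoint clades and $|A|\ge g/4$. Its deficit is $2P(A,B)$.

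Root $T$ at an internal vertex whose three branches have at most $g/2$ leaves each. Since $|A|,|B|<g/2$, each of $A$ and $B$ is the set of leaves below some vertex. They lie in different branches, since otherwise $H$ would be a whole branch and hence a clade. If the root of $A$ has depth $h\ge1$, equation (1) gives $P(A,B)\le2^{-h}$.

At each depth there are at most four choices of $A$. Moreover, each $A$ occurs in at most two halves. Indeed, the corresponding sets $B$ are distinct descendant sets of equal size, hence disjoint, so these halves meet pairwise exactly in $A$. But among three distinct halves through a common vertex, the two extreme ones have a smaller intersection than the other pairs.

The deficits therefore sum to at most $1+\sum_{h\ge1}4\cdot2\cdot2\cdot2^{-h}=17$. □

### 4.2 A Distribution that Avoids the Boundaries

The $m$ taxa of a cluster will occupy the *slots* $I=\{1,\dots,m\}$. The following kernel describes the joint distribution of two slots, and its diagonal describes a single slot.

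**Proposition 4.** *For every $\varepsilon\in(0,1/4]$ there are $z$, $m_0$ and $\eta\in(0,1)$ with the following property. For every $m\ge m_0$ there are a set $Z\subset I$ of size $z$ and a symmetric function $K:I\times I\to[\eta,3]$ such that, with $w_p=K(p,p)$:*

*(a) $w_p=w_{m+1-p}$, $\sum_pw_p=m$, and $\sum_qK(p,q)=mw_p$;*

*(b) $\sum_{p=1}^{u}K(p,p+m-u)=\sum_{p=1}^uw_p$ for $1\le u<m$;*

*(c) $\sum_p(w_p-1)\pi(p)=0$ for every polynomial $\pi$ of degree at most two;*

*(d) for $q\notin Z$, the value $K(p,q)$ does not depend on $q$, and it equals $1$ if $p\notin Z$;*

*(e) $\sum_pw_p2^{-p}\le\varepsilon$.*

*Proof.* Read the slots modulo $m$, and put $J_s=\{1-s,\dots,s\}$. For $m\ge12s$, define functions on $I\times I$ and on $I$ by
$$c_s=\mathbf 1_{J_s\times J_s}-\tfrac12\mathbf 1_{(J_s+2s)\times(J_s+2s)}-\tfrac12\mathbf 1_{(J_s-2s)\times(J_s-2s)},\qquad\gamma_s=2\cdot\mathbf 1_{J_s}-\mathbf 1_{J_{2s}},$$
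and $b_s(p)=\sum_{q\ne p}c_s(p,q)$. Both $\gamma_s$ and $b_s$ have sum zero and are invariant under $p\mapsto m+1-p$. Moreover,
$$\sum_{p=1}^uc_s(p,p+m-u)=\sum_{p=1}^u\gamma_s(p)\qquad(1\le u<m).\tag{2}$$
To see this, write $y_+=\max(y,0)$. For $u\le m/2$ both sides of (2) equal $\min(u,2s-u)_+$. For $u=m-v>m/2$ the left side is $2(s-v)_+-(2s-v)_+=-\min(v,2s-v)_+$, and so is the right side.

Fix $s<s'$ with $2^{1-s}\le\varepsilon/4$ and $(s/s')^2\le\varepsilon/16$. Put $Z=J_{3s'}$ and $\theta=1-\varepsilon/4$. For a number $\theta'$ chosen below, let
$$(c,\gamma,b)=\theta(c_s,\gamma_s,b_s)-\theta'(c_{s'},\gamma_{s'},b_{s'}),\qquad a=-\gamma+\frac{\gamma+b}{m},$$
and define
$$K(p,q)=1+a(p)+a(q)+c(p,q)\quad(p\ne q),\qquad K(p,p)=w_p=1+2a(p)+\gamma(p).$$

The function $a$ is invariant under reflection and has sum zero. This gives the first two claims of (a). Since $ma=b-(m-1)\gamma$,
$$\sum_{q\ne p}K(p,q)=m-1+(m-2)a(p)+b(p)=(m-1)w_p,$$
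which is the third. By reflection and (2), the left side of (b) is $u+\sum_{p\le u}(2a(p)+\gamma(p))$, which proves (b). Property (d) holds because $a$ and $\gamma$ vanish outside $Z$, and $c$ vanishes outside $Z\times Z$.

By (a), property (c) holds for polynomials of degree at most one. It remains to treat $\pi(p)=(p-\frac12)(m+\frac12-p)/m$. For this polynomial the sum in (c) is $\theta M_s-\theta'M_{s'}$, where
$$M_s=\sum_p\Big(-\gamma_s(p)+\frac{2(\gamma_s(p)+b_s(p))}{m}\Big)\pi(p)\longrightarrow2s^2\qquad(m\to\infty).$$
We choose $\theta'=\theta M_s/M_{s'}$. Then (c) holds, and $\theta'$ tends to a limit $\theta''\in(0,\varepsilon/16]$.

Finally, $K=1+\theta k_s-\theta''k_{s'}+o(1)$ uniformly. Here $k_s(p,p)=-\gamma_s(p)$, and $k_s(p,q)=c_s(p,q)-\gamma_s(p)-\gamma_s(q)$ for $p\ne q$. Distinguishing whether none, one or both of $p,q$ lie in $J_s$ gives $-1\le k_s\le2$, and likewise for $k_{s'}$. Hence $\varepsilon/10\le K\le3$ for large $m$. Also,
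$$\sum_pw_p2^{-p}\longrightarrow1-\theta(1-2^{-s})^2+\theta''(1-2^{-s'})^2\le\tfrac9{16}\,\varepsilon,$$
which gives (e) for large $m$. □

Take clusters $C_t$, $t\in\mathbb Z_g$, of $m$ taxa each. An *arrangement* $\sigma$ maps each cluster bijectively onto $I$. For distinct taxa $i,j$, let $\beta_{ij}$ be the law of $(\sigma_i,\sigma_j)$ in a uniform arrangement. It is uniform on $I\times I$ for different clusters, and uniform off the diagonal for the same cluster. By Proposition 4(a),
$$\nu_{ij}(p,q)=K(p,q)\beta_{ij}(p,q)\qquad\text{and}\qquad\nu'_{ij}(p,q)=w_p\beta_{ij}(p,q)$$
are probability distributions, and both marginals of $\nu_{ij}$ are $w/m$. Furthermore,
$$q-p\ \text{ has the same law under }\nu_{ij}\text{ and under }\nu'_{ij}.\tag{3}$$
For positive differences this is Proposition 4(b). For negative differences it follows from the symmetry of $K$ and the reflection invariance of $w$. For difference zero it is the definition of $w$.

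**Proposition 5.** *Let $m\ge\max(m_0,6zr/\eta)$ and let $R$ be a set of at most $r$ taxa. There is a random arrangement in which, for every $i\in R$ and every $j\ne i$, the difference $\sigma_j-\sigma_i$ has the law in (3).*

*Proof.* We first place the taxa of $R$. Let $U$ be the law of $\sigma|_R$ in a uniform arrangement. For $p,q\in Z$, let $\mathcal E_i^p$ be the event that $\sigma_i=p$ and no other taxon of $R$ has a slot in $Z$. Define $\mathcal E_{ij}^{pq}$ in the same way for $\sigma_i=p$, $\sigma_j=q$. Put
$$\lambda_{ij}(p,q)=(K(p,q)-1)\beta_{ij}(p,q),\qquad\lambda_i(p)=\frac{w_p-1}m-\sum_{j\in R\setminus\{i\}}\sum_{q\in Z}\lambda_{ij}(p,q),$$
and, omitting empty events, whose coefficients are zero,
$$\mu=U+\sum_{i\in R}\sum_{p\in Z}\lambda_i(p)\,U(\cdot\mid\mathcal E_i^p)+\sum_{\substack{i,j\in R\\ i<j}}\ \sum_{p,q\in Z}\lambda_{ij}(p,q)\,U(\cdot\mid\mathcal E_{ij}^{pq}).$$

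*The measure $\mu$ is a probability distribution.* By Proposition 4(a),(d), the function $K-1$ sums to zero over $I\times I$, over each row and column indexed outside $Z$, and over $(I\setminus Z)^2$. So it sums to zero over $Z\times Z$. It also sums to zero over the diagonal of $Z\times Z$. Thus each $\lambda_{ij}$ and each $\lambda_i$ has sum zero, and $\mu$ has mass one.

Given the slots of at most two taxa, the probability that another taxon of $R$ has a slot in $Z$ is at most $zr/(m-2)\le\eta/2$. Hence
$$U(\mathcal E_{ij}^{pq})\ge(1-\eta/2)\beta_{ij}(p,q),\qquad U(\mathcal E_i^p)\ge(1-\eta/2)/m.$$
On the other hand,
$$\lambda_{ij}(p,q)\ge-(1-\eta)\beta_{ij}(p,q),\qquad\lambda_i(p)\ge-\frac{1-\eta}m-\frac{2zr}{m(m-1)}\ge-\frac{1-\eta/2}m.$$
The events are pairwise disjoint, so $\mu\ge0$.

*Pairs inside $R$.* For $p,q\in Z$ the construction gives $\mu(\sigma_i=p)=w_p/m$ and $\mu(\sigma_i=p,\sigma_j=q)=\nu_{ij}(p,q)$. The measure $\mu$ is invariant under permuting the slots outside $Z$, independently in each cluster. By Proposition 4(d), so is $\nu_{ij}$. This invariance and the total mass determine all remaining probabilities. Therefore $\sigma_i$ has law $w/m$, and $(\sigma_i,\sigma_j)$ has law $\nu_{ij}$, for all distinct $i,j\in R$.

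*The other pairs.* Assign the remaining taxa uniformly to the free slots. Fix $i\in R$ and a cluster $C_t$. The set of differences $\{\sigma_j-\sigma_i:j\in C_t\setminus\{i\}\}$ is determined by $\sigma_i$, which has law $w/m$. So the average over these $j$ of the law of $\sigma_j-\sigma_i$ is the law of $q-p$ under $\nu'_{ij}$. By (3), every term with $j\in R$ equals this average. The terms with $j\notin R$ are equal to one another, and hence also equal the average. □

### 4.3 A Fractional Solution

Let $g\ge8$ and $n_0=gm$. An arrangement places the taxon $i\in C_t$ at position $tm+\sigma_i$ of the circle $\mathbb Z_{n_0}$. Open this circle at one of its $n_0$ gaps, chosen uniformly and independently of $\sigma$. Then form the *caterpillar*, i.e., the phylogeny whose internal vertices form a path, with the taxa in the resulting order. Two taxa that are $v$ places apart in this order have path length $v+2-e$, where $e$ counts how many of the two are first or last.

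The law of $\tau_{ij}$ given $\sigma$ depends only on the circular offset $v\in\{1,\dots,n_0-1\}$ from $i$ to $j$. Counting the gaps, we find that the mean of $\tau_{ij}$ is
$$\frac{2v(n_0-v)}{n_0}+2-\frac4{n_0},\tag{4}$$
and that the mean $\kappa(v)$ of $2^{1-\tau_{ij}}$ satisfies
$$\Big(1-\frac v{n_0}\Big)2^{-v-1}\le\kappa(v)\le\Big(1+\frac1{n_0}\Big)\big(2^{-v-1}+2^{v-n_0-1}\big).\tag{5}$$

Define $\hat x^k_{ij}$ as the probability that $\tau_{ij}=k$ when $(\sigma_i,\sigma_j)$ has law $\nu_{ij}$. This is well defined on unordered pairs because $K$ is symmetric. Define $\bar x$ in the same way from $\beta_{ij}$. The point $\bar x$ is a convex combination of phylogenies.

**Proposition 6.** *Under the assumption on $m$ in Proposition 5, $\hat x\in Q^\circ(n_0,r)$. Moreover, $\hat x$ and $\bar x$ have the same values $\tau_{ij}$ and the same sums $\sum_jx^k_{ij}$.*

*Proof.* For each $R$ with $|R|\le r$, Proposition 5 gives a random caterpillar whose mean agrees with $\hat x$ on every pair that meets $R$. So $\hat x$ satisfies all $r$-row inequalities.

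Take $R=\{i\}$. In this random caterpillar the place of $i$ is uniform, so $\sum_j\hat x^k_{ij}=\sum_j\bar x^k_{ij}$ for all $k$. Summing over $i$ shows that $\hat x$ satisfies all symmetric inequalities.

By (3), we may compute the mean path length under $\nu'_{ij}$. Given $\sigma_i=p$, it is a polynomial in $p$ of degree at most two. For different clusters this follows directly from (4). For the same cluster we use $v(n_0-v)=n_0|q-p|-(q-p)^2$ and the fact that $\sum_{q\in I}|q-p|$ is quadratic in $p$. By Proposition 4(c), the values $\tau_{ij}$ of $\hat x$ and $\bar x$ coincide. So $\hat x$ satisfies all distance inequalities. □

For a point $x$ on the segment from $\hat x$ to $\bar x$, the weight $P_{ij}$ depends only on the clusters of $i$ and $j$. The quantity $W(x)=P(C_t,C_{t+1})$ does not depend on $t$.

**Proposition 7.** *If $m$ is large enough in terms of $\varepsilon$, then $W(\hat x)\le2\varepsilon$ and $W(\bar x)>1/2$. Place $C_t$ at vertex $t$ of the cycle with $g$ unit edges. Then every $x$ on the segment satisfies*
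$$\mathcal L(x)\le gW(x)+n_0^32^{-m},$$
*and it satisfies all cut inequalities if $W(x)\ge1/2$.*

*Proof.* By (3), (5) and Proposition 4(a),(e),
$$W(\hat x)=\sum_{p,q}w_p\,\kappa(m+q-p)\le\Big(1+\frac1{n_0}\Big)\Big(\sum_pw_p2^{-(m+1-p)}+m^22^{-m}\Big)\le2\varepsilon .$$
The offsets $1,2,3$ alone give $W(\bar x)\ge\frac{11}{16}(1-3/n_0)>1/2$.

Taxa in distinct nonadjacent clusters have offset between $m+1$ and $n_0-m-1$. By (5) their weight is at most $2^{-m}$, which proves the bound on $\mathcal L(x)$.

Suppose that $S$ separates two taxa $i,j$ of the same cluster. Every other taxon $l$ is separated from one of them, and $P_{il}=P_{jl}$. So $f(S)\ge\sum_{l\ne i}P_{il}=1$ by the Kraft equality. Otherwise $S$ is a union of clusters. It then separates at least two pairs of adjacent clusters, and $f(S)\ge2W(x)$. □

### 4.4 Completing the Lower Bounds

To reach an arbitrary $n\ge n_0$, replace one taxon $i_0$ by a fixed rooted binary tree on a set $X$ of $n-n_0+1$ taxa, all placed where $i_0$ was. This *padding* is an affine map on $x$. Path lengths inside $X$ are constant, and the law for $l\in X$, $j\notin X$ is the law for $i_0,j$ shifted by the depth of $l$. Padding maps phylogenies to phylogenies and preserves $\mathcal L$.

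Padding also preserves the properties that we established for the segment. Any $r$ new rows are determined by at most $r$ old rows. By Proposition 6, the padded $\hat x$ and $\bar x$ have the same values $\tau_{ij}$ and the same totals $\sum_{i<j}x^k_{ij}$. So the padded segment lies in $Q^\circ(n,r)$.

Cuts that do not split $X$ keep their values. If $S$ splits $X$, the weight of the separated pairs that meet $X$ is an affine function of $\sum_{j\in S\setminus X}P_{i_0j}\in[0,1]$. At $0$ and at $1$ this function is a cut value of the phylogeny formed by $X$ and one further leaf. It is therefore at least one.

*Proof of the lower bound in Theorem 1.* Fix $\varepsilon=1/4$. Choose $m=O(r+\log n)$ so that Propositions 5–7 apply and $m\ge3\log n$. If $n<40m$, the claim holds for large $C$, because the gap is at least one.

Otherwise let $g$ be the largest even integer with $gm\le n$. Take the point of the segment with $W=1/2$ and pad it. The result lies in $Q(n,r)$ and has length at most $g/2+1$. By Proposition 3, the gap is at least
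$$\frac{g-17}{g/2+1}=2-\frac{38}{g+2}\ge2-\frac{38m}n.\qquad\square$$

*Proof of Theorem 2.* Fix any $\varepsilon\in(0,1/4]$ and choose $m$ and $g$ as above, with constants depending on $\varepsilon$. The padded $\hat x$ shows that the gap is at least $(g-17)/(2\varepsilon g+1)$. Since $r=o(n)$, we have $g\to\infty$, and this ratio tends to $1/(2\varepsilon)$. As $\varepsilon$ is arbitrary, the theorem follows. □

**The remaining constraints of PL4.** Our points extend to solutions of the linear relaxation of PL4. Take the random phylogeny that defines the padded $\bar x$, label its internal vertices uniformly at random, and give every additional variable of PL4 its mean value.

The four-point constraints (7f)–(7g) of Catanzaro et al. (2012) depend on $x$ only through $\tau$, so they hold. The only other constraints that link our variables to the additional ones are (7m)–(7n). They bound $x_{il}^{k-1}+x^1_{lj}$ by one plus nonnegative terms belonging to the pair $ij$. If at most one of $i,j,l$ is a taxon, they hold as they do for $\bar x$. There are three other cases.

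- If $l$ and $j$ are taxa, then $x^1_{lj}=0$.
- If $i$ and $j$ are taxa and $l$ is internal, then $x^{k-1}_{il}+x^1_{lj}\le\frac{n-3}{n-2}+\frac1{n-2}=1$.
- If $i$ and $l$ are taxa and $j$ is internal, then $x^1_{lj}=1/(n-2)$. When $i,l\in X$, all values agree with those for $\bar x$. Otherwise $x^{k-1}_{il}\le6/(m-1)$, because a given path length arises from at most six offsets, each of probability at most $1/(m-1)$ by (3). The sum is then at most one.

## 5 Bounding the Gap from Above

We now show that $r$ rows always gain a term of order $r/n$. Only the $r$-row inequalities and the cut inequalities are needed.

### 5.1 A Family of Valid Inequalities

The 2-Tree inequality expresses that two taxa close to each other have the same neighbors. The following inequality expresses a similar property for sets of taxa.

**Proposition 8.** *Let $\mathcal A$ be a family of at least two disjoint nonempty subsets of $\Gamma$, no two of which cover $\Gamma$. Let $F$ be a set of pairs of taxa that contains one of $ij,il,jl$ whenever $i\in A$, $j\in B$ and $l\notin A\cup B$, for distinct $A,B\in\mathcal A$. Let $h(A)$ be the sum of $P_{ij}$ over the pairs $ij\in F$ with $i\in A$, $j\notin A$. Then the inequality*
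$$\sum_{A\in\mathcal A}\ \sum_{B\in\mathcal A\setminus\{A\}}P(A,B)\le\sum_{A\in\mathcal A}\big(6(f(A)-1)+4h(A)\big)\tag{6}$$
*is valid. It involves only the rows in $\bigcup\mathcal A$.*

*Proof.* Fix a phylogeny. If $A$ is not a clade, the terms on the left that involve $A$ sum to at most $2f(A)$, and $2f(A)\le6(f(A)-1)$ by Proposition 1. We may thus discard such sets. If fewer than two sets remain, there is nothing to prove.

Contract each remaining set to a leaf. The new phylogeny has at least three leaves, each of which is a clade of the old one. By (1), the weight of a pair of its leaves $X,Y$ is $P(X,Y)$. Let $\varphi(X,Y)$ be the probability that $ij\in F$ when $i$ and $j$ are drawn independently from $\alpha_X$ and $\alpha_Y$. Then $h(A)=\sum_{Y\ne A}P(A,Y)\varphi(A,Y)$. For distinct $A,B\in\mathcal A$ and any third leaf $Y$, the assumption on $F$ gives
$$\varphi(B,A)+\varphi(B,Y)+\varphi(A,Y)\ge1.\tag{7}$$

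Fix $B\in\mathcal A$ and root the tree at $B$. Mark the internal vertices that have a child in $\mathcal A$. Let $V_B$ be the set of marked vertices with no marked proper ancestor. For $v\in V_B$, choose a child $A_v\in\mathcal A$, let $D_v$ be the set of leaves below the other child, and write $\alpha_v=\alpha_{D_v}$. The sets $\{A_v\}\cup D_v$ are disjoint and cover $\mathcal A\setminus\{B\}$. For $Y\in D_v$ we have
$$P(B,Y)=P(B,A_v)\alpha_v(Y),\qquad\alpha_v(Y)=2P(A_v,Y).$$
Using these equations and (7), we obtain
$$\begin{aligned}
\frac12\sum_{A\in\mathcal A\setminus\{B\}}P(B,A)&\le\sum_{v\in V_B}\sum_{Y\in D_v}P(B,A_v)\alpha_v(Y)\\
&\le h(B)+\sum_{v\in V_B}\sum_{Y\in D_v}2P(B,A_v)\,P(A_v,Y)\varphi(A_v,Y).
\end{aligned}$$

Now sum over $B$. A given pair $(A,Y)$ appears as $(A_v,Y)$ only if $B$ lies in the branch at the neighbor of $A$ that contains neither $A$ nor $Y$. The weights $P(B,A)$ in this branch sum to at most $1/2$. So the last double sum contributes at most $\sum_Ah(A)$ in total, and (6) follows. □

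In the rest of the section we fix $x\in Q(n,r)$ and put $\rho=r/n$.

**Proposition 9.** *Partition $\Gamma$ into $N\ge2$ classes. Let $F$ contain a pair from every triple of taxa that lie in three different classes. Put $E=\sum_A(f(A)-1)$, summed over the classes, and $P(F)=\sum_{ij\in F}P_{ij}$. Then*
$$\rho N/8\le1+7E+8P(F).$$

*Proof.* The cut inequalities make every term of $E$ nonnegative. Let $s=\lfloor\rho N/4\rfloor$. If $s\le1$ the claim is immediate, so assume $s\ge2$, and hence $N\ge8$.

Call a class *small* if it has at most $4n/N$ taxa. There are $N'\ge3N/4$ small classes. Any $s$ of them contain at most $r$ taxa, so $x$ satisfies (6) for them. Let $\Sigma$ be the sum of $P(A,B)$ over the ordered pairs of distinct small classes. Averaging (6) over all choices of $s$ small classes, and using $\sum_Ah(A)\le2P(F)$, gives
$$\frac{s-1}{N'-1}\,\Sigma\le6E+8P(F).$$
On the other hand,
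$$\Sigma\ge\sum_{A\text{ small}}f(A)-\sum_{A\text{ not small}}f(A)\ge N'-(N-N')-E\ge\frac N2-E.$$
Since $s\le N'\le N$, we get $(s-1)/2\le7E+8P(F)$. Finally, $(s-1)/2>\rho N/8-1$. □

### 5.2 From Partitions to Arbitrary Metrics

For nonnegative weights $\omega$ on the pairs of taxa, let $\operatorname{mst}(\omega)$ be the weight of a minimum spanning tree. We call such weights an *ultrametric* if $\omega_{ij}\le\max(\omega_{il},\omega_{lj})$ for all triples. The next proposition adapts the weight reduction that Berman and Ramaiyer (1994) introduced for Steiner trees.

**Proposition 10.** *For every metric $\mathbf D$ there is an ultrametric $u\le d$ such that*
$$\mathcal L^*\le\tfrac12\big(\operatorname{mst}(d)+\operatorname{mst}(u)\big)$$
*and, for all distinct $i,j,l$,*
$$(d_{ij}-u_{ij})+(d_{il}-u_{il})+(d_{jl}-u_{jl})\ge\min(u_{ij},u_{il},u_{jl}).\tag{8}$$

*Proof.* Give each triple the cost $\ell_{ijl}=(d_{ij}+d_{il}+d_{jl})/2$, which is the length of its phylogeny. Let $\operatorname{val}(\omega)$ be the least cost of a connected hypergraph on $\Gamma$ made of pairs and triples, where the pair $ij$ costs $\omega_{ij}$. Clearly $\operatorname{val}(\omega)\le\operatorname{mst}(\omega)$. By Proposition 2(b), $\mathcal L^*\le\operatorname{val}(d)$.

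Let $\omega^\circ_{ij}$ be the minimum, over all paths from $i$ to $j$, of the largest weight on the path. Then $\omega^\circ\le\omega$ is an ultrametric. For each $t$, the graphs $\{\omega\le t\}$ and $\{\omega^\circ\le t\}$ have the same components. By Kruskal's algorithm, completing any fixed set of triples by pairs costs the same under $\omega$ and $\omega^\circ$. So they have the same $\operatorname{val}$ and the same $\operatorname{mst}$.

Start with $u=d^\circ$. Label any triple so that $u_{ij}\le u_{il}=u_{jl}$, and define its *gain* as $\delta=u_{ij}+u_{il}-\ell_{ijl}$. Since $u\le d$, we have $\delta\le u_{ij}/2$. If some triple has $\delta>0$, lower $u_{ij}$ and $u_{il}$ by $\delta$ to obtain $\omega$, and replace $u$ by $\omega^\circ$. We claim that
$$\operatorname{mst}(\omega)\le\operatorname{mst}(u)-2\delta,\qquad\operatorname{val}(u)\le\operatorname{val}(\omega)+\delta.$$

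For the first inequality, run Kruskal's algorithm on $u$, breaking ties in favor of $ij$ and $il$. As $u$ is an ultrametric, both pairs are accepted. For the second, take an optimal hypergraph for $\omega$. If it uses both lowered pairs, replace them by the triple, at an extra cost of $\delta$. Otherwise restore the old weights, at an extra cost of at most $\delta$.

The gain of a triple is the weight of its minimum spanning tree minus its cost. It is negative after the triple is processed, and it never increases. So the procedure stops. At that point no gain is positive, which is (8). If $G$ is the sum of the gains used, then $\mathcal L^*\le\operatorname{mst}(u)+G$ and $2G\le\operatorname{mst}(d)-\operatorname{mst}(u)$. □

*Proof of the upper bound in Theorem 1.* Let $u\le d$ be any ultrametric, with largest value $u_{\max}$. For $0\le t<u_{\max}$, the relation $u_{ij}\le t$ partitions $\Gamma$ into $N(t)\ge2$ classes. Let $E(t)$ be the sum of $f(A)-1$ over these classes, and put $\Delta=\sum_{i<j}P_{ij}(d_{ij}-u_{ij})$. We have
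$$\int_0^{u_{\max}}N(t)\,dt=\operatorname{mst}(u)+u_{\max},\qquad2\sum_{i<j}P_{ij}u_{ij}=\int_0^{u_{\max}}\big(N(t)+E(t)\big)\,dt.$$
Therefore
$$2\mathcal L(x)-\operatorname{mst}(u)=u_{\max}+\int_0^{u_{\max}}E(t)\,dt+2\Delta,\tag{9}$$
where all three terms on the right are nonnegative. Taking $u=d^\circ$ gives $\operatorname{mst}(d)\le2\mathcal L(x)$.

Now take $u$ from Proposition 10, and let $F_t=\{ij:d_{ij}-u_{ij}>t/3\}$. By (8), Proposition 9 applies to $F_t$ and the partition at level $t$. Also, $\int_0^\infty P(F_t)\,dt=3\Delta$. Integrating over $t$ and using (9), we obtain
$$\frac\rho8\operatorname{mst}(u)\le u_{\max}+7\int_0^{u_{\max}}E(t)\,dt+24\Delta\le12\big(2\mathcal L(x)-\operatorname{mst}(u)\big).$$
Hence $\operatorname{mst}(u)\le2\mathcal L(x)\cdot96/(96+\rho)$, and
$$\mathcal L^*\le\Big(1+\frac{96}{96+\rho}\Big)\mathcal L(x)\le\Big(2-\frac\rho{97}\Big)\mathcal L(x).\qquad\square$$

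## 6 Conclusion

The path-length formulation of the BMEP can be strengthened by describing more and more rows of the path-length matrix jointly. In this article we measured what this can achieve on metric instances when the distance, symmetric and cut inequalities are also available. For $\log n\le r\le n$, a complete description of every set of $r$ rows gives a gap of $2-\Theta(r/n)$. In particular, no extension of the Huffman or $r$-Tree inequalities to $o(n)$ rows can improve asymptotically on the spanning tree guarantee.

The constant in our lower bound is large, so the result does not conflict with the small gaps observed on a few dozen taxa. It also makes no claim about branching, lift-and-project cuts, or dense inequalities outside the three global families. For $r<\log n$ our two bounds on the distance of the gap from two differ by a factor $O((\log n)/r)$, and we leave its exact order open in that range.
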